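# Fast and Slow Rates in Constrained Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Reinforcement Learning (IRL) with known safety constraints and $d$ reward features recovers an $\varepsilon$-optimal policy from $O(\log d/\varepsilon^2)$ expert trajectories (Schlaginhaufen & Kamgarpour, 2023). Without constraints, entropy regularization improves the dependence on $\varepsilon$ to $1/\varepsilon$. We show that this improvement survives two constraints but not three. With one constraint, $\tilde O(d/\varepsilon)$ trajectories suffice, independently of the state space and the Slater margin, although min-max IRL and maximum likelihood need order $1/\varepsilon^2$. With two constraints and a Slater margin, the order is still $1/\varepsilon$, but the constant must grow exponentially in the horizon and the inverse temperature. With three constraints, every learner needs order $1/\varepsilon^2$ trajectories, and we determine the logarithmic factor as well. For a fixed environment, we characterize the constraint costs that allow a fast rate uniformly over thresholds.

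## 1 Introduction

IRL infers a reward from demonstrations, so that an agent optimizing this reward performs about as well as the demonstrator. Often the demonstrator obeys known limits, such as a collision risk or an energy budget, and the learned policy must obey them too. Since demonstrations are expensive, one would like to know what these limits cost in data.

An unconstrained entropy-regularized objective is flat to first order at its optimum, so an estimation error of size $h$ causes a loss of order $h^2$. At an active constraint, leaving $h$ units of budget unused causes a loss of order $h$. A fast rate therefore requires the learner to *exhaust every budget that the expert values, without knowing exactly which budgets these are*.

**Related Work.** Abbeel & Ng (2004) and Syed & Schapire (2007) gave sample bounds of order $1/\varepsilon^2$ for matching an expert's return. Schlaginhaufen & Kamgarpour (2023), henceforth SK23, extended the latter bound to regularized Constrained Markov Decision Processes (CMDPs). We adopt their setting and loss, with the entropy regularization of Ziebart (2010).

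Faster rates are known without constraints. The closest work is Schlaginhaufen & Kamgarpour (2026), who prove an $O(1/N)$ bound on the trajectory KL divergence for min-max IRL from $N$ trajectories, together with a local minimax lower bound. Zhou et al. (2026) obtain fast rates for regularized adversarial imitation, and Rajaraman et al. (2020) for tabular imitation. Foster et al. (2024) derive horizon-independent guarantees for behavior cloning from the Hellinger distance between trajectory laws. We use the same statistical tool. These results do not control the first-order loss at an active constraint.

Two further ideas have precedents. Regan & Boutilier (2009) minimize the maximal regret over a set of plausible rewards, as our estimator does. In revenue management, degeneracy of a linear program separates fast from slow rates for re-solving heuristics (Jasin & Kumar, 2012; Bumpensanti & Wang, 2020). Here a related degeneracy obstructs all learners.

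**Contribution.** We determine the optimal exponent of $\varepsilon$ for every number $k$ of constraints (Theorems 5.1–5.3). The table gives the number of trajectories as $\varepsilon\to0$, for failure probability $\delta\le1/8$ and $d\ge2$. It is specialized to features bounded by one, three actions, Slater margin $1/3$, and temperature $\beta\le1$. We write $\bar\beta=(1-\gamma)\beta$, where $\gamma$ is the discount factor.

| Constraints | Sufficient | Necessary |
|---|---|---|
| $k\le1$ | $\tilde O(d/\varepsilon)$ | $\Omega(\bar\beta d/\varepsilon)$ |
| $k=2$ | $\tilde O(e^{O(1/\bar\beta)}d/\varepsilon)$ | $\Omega(\bar\beta e^{1/\bar\beta}/\varepsilon)$ |
| $k\ge3$ | $O(\log(\min\{d,k\}/\delta)/\varepsilon^2)$ | $\Omega(\log(\min\{d,k\}/\delta)/\varepsilon^2)$ |

Thus the bound of SK23 can be improved quadratically for $k\le2$, and only by a universal constant for $k\ge\max\{3,d\}$. Theorem 5.5 traces the slow rate to a specific type of linear dependence among the costs. To our knowledge the results for $k\ge1$ are new. We claim no novelty for the order $d/\varepsilon$ at $k=0$.

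## 2 Background

**Notation.** Vector inequalities are elementwise and logarithms are natural. For distributions on a countable set, $D_{\rm KL}(p\|q)$ is the KL divergence and $D_{\rm H}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ is the squared Hellinger distance. Appendix A lists the standard facts we use.

**Constrained Markov Decision Processes.** A CMDP (Altman, 1999) has $n$ states, $m\ge2$ actions, a transition matrix $P\in\mathbb R^{nm\times n}$, an initial distribution $\nu_0$, a discount $\gamma\in(0,1)$, costs $\Psi=[\Psi_1,\dots,\Psi_k]\in\mathbb R^{nm\times k}$, and thresholds $b\in\mathbb R^k$. Let $(Ev)(s,a)=v(s)$. The occupancy measure $\mu(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ of any policy, history-dependent or not, belongs to
$$\mathcal M=\{\mu\ge0:(E-\gamma P)^\top\mu=(1-\gamma)\nu_0\}.$$
Conversely, $\mu\in\mathcal M$ is generated by the policy $\pi^\mu(a|s)\propto\mu(s,a)$. We define the *slack*, the feasible set, and the objective with temperature $\beta>0$ by
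$$\sigma(\mu)=b-\Psi^\top\mu,\qquad\mathcal F=\{\mu\in\mathcal M:\sigma(\mu)\ge0\},\qquad J(\mu,r)=r^\top\mu-\beta\,\mathbb E_\mu\log\pi^\mu(a|s).$$
The reward class is $\mathcal R=\{\Phi w:\|w\|_1\le1\}$, where $\Phi\in[-R,R]^{nm\times d}$. Throughout,
$$\bar\beta=(1-\gamma)\beta,\qquad B=2R+\beta\log m,\qquad K=B/\bar\beta\ \ge\ \frac{\log2}{1-\gamma}.$$

**Episodes.** An *episode* consists of the first $L$ state-action pairs of a trajectory, where $L$ is independent with $\Pr(L>t)=\gamma^t$. Its law under a policy $\pi$ is denoted $\mathbb P^\pi$. The last pair of an episode is distributed according to the occupancy measure of $\pi$.

## 3 Convex Viewpoint

**Duality.** The first assumption below is in force throughout. The second is invoked only where stated.

**Assumption 3.1** (Slater's condition). Some $\mu^\circ\in\mathcal M$ has $\sigma(\mu^\circ)>0$.

**Assumption 3.2** (Margin $\zeta\in(0,1]$). The entries of $\Psi$ lie in $[-1,1]$, and some $\mu^\circ\in\mathcal M$ has $\sigma(\mu^\circ)\ge\zeta\mathbf 1$.

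Every $g\in\mathbb R^{nm}$ has a unique soft value $V_g$ and soft-optimal policy $\pi$, related by
$$\beta\log\pi=g-(E-\gamma P)V_g\tag{1}$$
(Geist et al., 2019). We call $\xi\ge0$ a *multiplier* for $r$ if the occupancy measure $\mu$ of the soft-optimal policy for $r-\Psi\xi$ is feasible and satisfies $\xi^\top\sigma(\mu)=0$. Multipliers exist by strong duality (SK23, Proposition 3.4). For each $r$, fix any multiplier $\xi_r$, and let $\pi_r,\mu_r,\mathbb P_r$ be the resulting policy, occupancy measure, and episode law. The loss of $\mu$ is
$$\ell(r,\mu)=J(\mu_r,r)-J(\mu,r).$$

**Proposition 3.3.** *For all $r\in\mathcal R$ and $\mu\in\mathcal M$,*
$$\ell(r,\mu)=\beta\,\mathbb E_\mu\log\frac{\pi^\mu}{\pi_r}+\xi_r^\top\sigma(\mu)=\bar\beta\,D_{\rm KL}(\mathbb P^{\pi^\mu}\|\mathbb P_r)+\xi_r^\top\sigma(\mu).\tag{2}$$
*Moreover, $\mu_r$ is the unique maximizer of $J(\cdot,r)$ on $\mathcal F$, and $0\le\ell(r,\cdot)\le B$ on $\mathcal F$.*

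For $k=0$ this is the soft suboptimality lemma of Mei et al. (2020). The additional slack term is the first-order loss described in the introduction.

**Minimax Regret.** For a nonempty compact set $\mathcal C\subseteq\mathcal R$, let
$$\omega(\mathcal C)=\min_{\mu\in\mathcal F}\max_{r\in\mathcal C}\ell(r,\mu).$$

**Proposition 3.4.** *The minimum is attained at $\mu_{\hat r}$ for some $\hat r\in\operatorname{conv}\mathcal C\subseteq\mathcal R$.*

To find a good reward, it is therefore enough to exhibit a good feasible occupancy measure. Both propositions are proved in Appendix B.

## 4 Finite Sample Setting

**Problem Formulation.** An *instance* is a CMDP together with $\beta$ and $\Phi$. A *learner* knows the instance, observes $N$ independent trajectories $(s_t,a_t)_{t=0}^T$ of $\pi_{r^{\rm E}}$ for an unknown $r^{\rm E}\in\mathcal R$, and returns a possibly randomized $\hat\mu\in\mathcal F$. SK23 (Theorem 5.1) show that min-max IRL achieves $\ell(r^{\rm E},\hat\mu)\le\varepsilon$ with probability $1-\delta$ when
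$$N=\lceil32R^2\varepsilon^{-2}\log(2d/\delta)\rceil,\qquad T=\lceil\log(\varepsilon/(8R))/\log\gamma\rceil.\tag{3}$$

An instance *forces loss $\Delta$ with probability $p$* if every learner has $\Pr(\ell(r^{\rm E},\hat\mu)\ge\Delta)\ge p$ for some $r^{\rm E}\in\mathcal R$. Our lower bounds cover all learners, while our estimators always return $\mu_{\hat r}$ for a reward $\hat r\in\mathcal R$.

**One-Shot Instances.** Most of our examples have the following form. The agent sees an initial state $x$, chooses $a$, and moves to an absorbing state labeled $(x,a)$. There, every action has the features and costs of the pair $(x,a)$. If $p$ is the law of the first pair, then $\Psi^\top\mu=\mathbb E_p\Psi$.

By (1), $\pi_r$ is uniform in absorbing states, so only the first pair of a trajectory is informative, whatever $T$ is. By (1) and (2), its law $p_r$ satisfies
$$p_r(a|x)\propto e^{(r-\Psi\xi_r)(x,a)/\bar\beta},\qquad\ell(r,\mu)\ge\bar\beta D_{\rm KL}(p\|p_r)+\xi_r^\top\sigma(\mu).\tag{4}$$

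The next example shows that a sharper analysis of min-max IRL cannot improve the exponent in (3).

**Example 4.1.** Take a one-shot instance with one initial state, $a\in\{0,1\}$, $\Phi(a)=Ra$, $\Psi(a)=a$, and $b=1/2$. For $r^{\rm E}=\Phi$ the expert is uniform and the multiplier is $R$. The reward $w\Phi$ plays action $1$ with probability $p_w=\min\{1/2,(1+e^{-wR/\bar\beta})^{-1}\}$.

Let $\hat p$ be the empirical frequency of $a_0=1$. Min-max IRL minimizes the convex function $\max_{\mu\in\mathcal F}J(\mu,w\Phi)-wR\tilde p$, where $\tilde p=(1-\gamma^{T+1})\hat p$. Its derivative is $R(p_w-\tilde p)$, so for $\tilde p<1/2$ the solution has $p_w=\max\{\tilde p,p_{-1}\}$. With limiting probability above $0.15$ we have $\hat p\le1/2-1/(2\sqrt N)$. For large $N$, (4) then gives a loss of at least $R/(2\sqrt N)$. The same holds for maximum likelihood, with $\hat p$ in place of $\tilde p$.

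**Estimator.** Call a nonempty compact $\mathcal C\subseteq\mathcal R$ a *$\rho$-cluster* if $D_{\rm H}(\mathbb P_r,\mathbb P_{r'})\le\rho$ for all $r,r'\in\mathcal C$. In all our upper bounds, $\delta\in(0,1)$,
$$T\ge\frac{\log(3N/\delta)}{1-\gamma},\qquad\text{and}\qquad\rho_N^2:=\frac{36\,d\log(6NK/\delta)}N.$$

**Proposition 4.2.** *From the demonstrations one can construct a $\rho_N$-cluster $\hat{\mathcal C}$ that contains $r^{\rm E}$ with probability at least $1-\delta$.*

The cluster is a ball around a maximum likelihood estimate (Appendix B.3). Our estimator $\hat r$ is the reward that Proposition 3.4 assigns to $\hat{\mathcal C}$. Hence
$$\ell(r^{\rm E},\mu_{\hat r})\le\omega(\hat{\mathcal C})\quad\text{with probability at least }1-\delta.\tag{5}$$
It remains to decide whether $\omega$ is of order $\rho^2$ or $\rho$ on $\rho$-clusters.

## 5 Sample Complexity

**One Constraint.** In Example 4.1, the learner should exhaust the budget whenever the data allow that the expert does. Among the plausible rewards, the one with the *largest multiplier* does this. It also keeps the KL term small, however large the multipliers are.

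**Theorem 5.1.**

*(a) Let $k\le1$. Every $\rho$-cluster has $\omega(\mathcal C)\le21B\rho^2$. Hence, with probability at least $1-\delta$,*
$$\ell(r^{\rm E},\mu_{\hat r})\le\frac{756\,B\,d\log(6NK/\delta)}{N}.$$

*(b) For $N\ge\max\{d,d^3\bar\beta^2/R^2\}$ and any $T$, an unconstrained instance with $m=2$ forces loss $\bar\beta d/(128N)$ with probability $1/7$.*

The proof is in Appendix C. Part (a) needs no margin and no bound on the cost. It is independent of $n$, and the horizon and inverse temperature enter only through the logarithm.

**Two Constraints.** Now one plausible expert may exhaust the first budget and another the second, while none exhausts both. We mix two such experts until their slack vector is parallel to that of a Slater point. Moving *away* from that point then closes both slacks at once. This move may have to take mass from very rare actions, and its price is unavoidable.

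**Theorem 5.2.**

*(a) Let $k=2$ and let Assumption 3.2 hold. Every $\rho$-cluster has $\omega(\mathcal C)\le e^{30K/\zeta}B\rho^2$. Hence $\ell(r^{\rm E},\mu_{\hat r})\le e^{30K/\zeta}B\rho_N^2$ with probability at least $1-\delta$.*

*(b) Let $\bar\beta\le R$. For all $N$ and $T$, an instance with $k=d=2$, $m=3$, and margin $1/3$ forces, with probability $2/5$, the loss*
$$\min\left\{\frac{R}{64\sqrt N},\ \frac{\bar\beta\,e^{R/\bar\beta}}{512\,N}\right\}.$$

The proof is in Appendix D. For $d=2$, $m=3$, $\zeta=1/3$, and $\beta\le R$, the slow rate thus gives way to the fast one at a sample size with $\log N=\Theta\big(R/((1-\gamma)\beta)\big)$, as this ratio grows. Without a uniform margin, two constraints already force the slow rate (Remark D.3).

**Three or More Constraints.** Consider two individual budgets and a joint budget slightly smaller than their sum. Either individual budget can be exhausted, but not both. The learner must then identify which one the expert values. Using many such budgets also gives the logarithmic factor.

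**Theorem 5.3.**

*(a) Let $k\ge1$ and let Assumption 3.2 hold. There is an estimator $\check r\in\mathcal R$ such that, with probability at least $1-2\delta$,*
$$\ell(r^{\rm E},\mu_{\check r})\le\frac{2B}\zeta\sqrt{\frac{2\log(2k/\delta)}N}+\frac{24\beta K}\zeta\rho_N^2.$$

*(b) Let $k\ge3$, $d\ge2$, $\delta\le1/4$, and $0<\varepsilon\le\frac R{120}\min\{1,R/\bar\beta\}$. There is an instance with $m=3$ and margin $1/3$ on which, for any $T$, a learner achieving loss at most $\varepsilon$ with probability $1-\delta$ for all $r^{\rm E}\in\mathcal R$ needs*
$$N\ge\frac{R^2}{8100\,\varepsilon^2}\log\frac{\min\{d,k\}}\delta.$$
*This remains true if the learner may violate each constraint by $\varepsilon/R$.*

The proof is in Appendix E. For $m=3$, $\zeta=1/3$, $\beta\le R$, and small $\varepsilon$, the better of (a) and (3) matches (b) up to a universal constant.

**Dependent Constraints.** The joint budget above is a linear combination of the individual ones. In a fixed environment, such dependences are the only source of slow rates. Let $\mathcal U=\operatorname{span}(E-\gamma P)$ be the space of potential shaping transformations.

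**Definition 5.4.** A *circuit* is a minimal index set $I$ such that $(\Psi_i)_{i\in I}$ is linearly dependent modulo $\mathcal U$. Then $\sum_{i\in I}\alpha_i\Psi_i\in\mathcal U$ for a vector $\alpha$ with no zero entries, unique up to scale. The circuit is *mixed* if $|I|\ge3$ and $\alpha$ has entries of both signs.

**Theorem 5.5.** *Fix all parts of an instance except $b$. Suppose that every state is reachable and that the entries of $\Psi$ lie in $[-1,1]$.*

*(a) For each $b$ satisfying Slater's condition, there is $c<\infty$ such that $\omega(\mathcal C)\le c\rho^2$ for all $\rho$ and all $\rho$-clusters.*

*(b) If there is no mixed circuit, then for each $\zeta>0$ a single $c$ works for all $b$ with margin $\zeta$.*

*(c) If there is a mixed circuit and $\operatorname{rank}\Phi=nm$, there are $\zeta,c'>0$ such that, for all $N$ and $T$, some $b$ with margin $\zeta$ forces loss $c'/\sqrt{N(T+1)}$ with probability $2/5$.*

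The proof is in Appendix F. By (5), parts (a) and (b) give the rate $\tilde O(1/N)$ with $T=O(\log N)$. In particular, the rank condition $\operatorname{rank}[E-\gamma P,\Psi]=n+k$ guarantees this rate uniformly over thresholds with a given margin. Part (a) also shows that the thresholds in Theorem 5.3(b) must depend on $\varepsilon$.

## 6 Limitations and Future Work

Our estimators search a net of the reward class, and we do not claim that they are computationally efficient. We assume known dynamics, known constraints, and a realizable expert, and we treat only entropy regularization. The exponents of $\varepsilon$ are sharp, but some other dependences are not. For $k\le1$ the bounds differ by the factor $K$ and a logarithm. For $k=2$ we do not know whether $1/\zeta$ must appear in the exponential.

## 7 Summary

We determined how far the $1/\varepsilon^2$ sample bound for entropy-regularized constrained IRL can be improved. One constraint allows the order $1/\varepsilon$ at no cost in the margin. Two allow it at an exponential cost. Three rule it out in the worst case, because plausible experts may value budgets that no policy can exhaust together.

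## A Preliminaries

The testing arguments in our lower bounds are the classical ones of Le Cam, Assouad, and Fano (see Tsybakov, 2009). We use the following facts.

**(F1)** $D_{\rm H}$ is a metric, and $D_{\rm H}^2$ is convex and subadditive over products. Neither $D_{\rm H}$ nor $D_{\rm KL}$ increases when a map is applied to both distributions. With ${\rm TV}=\frac12\|p-q\|_1$, we have ${\rm TV}\le D_{\rm H}$, $2\,{\rm TV}^2\le D_{\rm KL}$, and $D_{\rm H}^2\le D_{\rm KL}\le\chi^2$. In particular, on a $\rho$-cluster,
$$D_{\rm H}(\mu_r,\mu_{r'})\le\rho,\qquad\|\mu_r-\mu_{r'}\|_1\le2\rho.$$

**(F2)** If $p\le e^zq$ pointwise, then $D_{\rm KL}(p\|q)\le(2+z)D_{\rm H}^2(p,q)$ (Birgé & Massart, 1998, Lemma 5).

**(F3)** For every event $A$, $D_{\rm KL}(p\|q)\ge p(A)\log(1/q(A))-\log2$. This follows by applying (F1) to the indicator of $A$.

**(F4)** Let $W_g$ be the unregularized optimal value function of $g$. Then $W_g\le V_g\le W_g+\beta\log m/(1-\gamma)$. Also, $W_{\theta g}=\theta W_g$ for $\theta\ge0$, and $\|W_g-W_{g'}\|_\infty\le\|g-g'\|_\infty/(1-\gamma)$.

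**(F5)** Suppose the data laws under $r_1,r_2\in\mathcal R$ have ${\rm TV}\le1/5$, and $\max_j\ell(r_j,\mu)\ge\Delta$ for all $\mu\in\mathcal F$. Then the instance forces loss $\Delta$ with probability $2/5$. Indeed, the events $\{\ell(r_j,\hat\mu)<\Delta\}$ are disjoint, so their probabilities under the respective laws sum to at most $6/5$.

## B Proofs for Sections 3 and 4

### B.1 Proof of Proposition 3.3

Let $g=r-\Psi\xi_r$. Averaging (1) under $\mu\in\mathcal M$ gives $\beta\mathbb E_\mu\log\pi_r=g^\top\mu-(1-\gamma)\nu_0^\top V_g$. Therefore
$$J(\mu,r)=(1-\gamma)\nu_0^\top V_g+\xi_r^\top b-\beta\,\mathbb E_\mu\log(\pi^\mu/\pi_r)-\xi_r^\top\sigma(\mu).$$
The last two terms vanish at $\mu_r$, which proves the first equality in (2). The log-likelihood ratio of an episode is $\sum_{t<L}\log(\pi^\mu/\pi_r)(a_t|s_t)$. Taking its expectation proves the second.

Both terms of (2) are nonnegative on $\mathcal F$, and the first vanishes only at $\mu_r$. Finally, the reward and entropy terms of $J$ vary by at most $2R$ and $\beta\log m$. ∎

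### B.2 Proof of Proposition 3.4

The set $\mathcal G=\operatorname{conv}\{(r,J(\mu_r,r)):r\in\mathcal C\}$ is compact and convex. The function $v-J(\mu,r)$ is continuous, affine in $(r,v)\in\mathcal G$, and convex in $\mu\in\mathcal F$ (SK23, Proposition 3.1). It therefore has a saddle point $(\hat\mu,(\hat r,\hat v))$. Its maximum over $\mathcal G$ equals $\max_{r\in\mathcal C}\ell(r,\mu)$, so $\hat\mu$ attains $\omega(\mathcal C)$. Since $\hat\mu$ also maximizes $J(\cdot,\hat r)$, it equals $\mu_{\hat r}$. ∎

### B.3 Proof of Proposition 4.2

This is the standard likelihood argument (Wong & Shen, 1995; Foster et al., 2024), applied to a net of rewards.

**Step 1: A net.** For $r=\Phi w$ and $r'=\Phi w'$, (2) gives
$$\bar\beta D_{\rm H}^2(\mathbb P_r,\mathbb P_{r'})\le\ell(r,\mu_{r'})+\ell(r',\mu_r)=(r-r')^\top(\mu_r-\mu_{r'})\le2R\|w-w'\|_1.$$
Hence $D_{\rm H}^2(\mathbb P_r,\mathbb P_{r'})\le K\|w-w'\|_1$. Take an $\eta$-net of the unit $\ell_1$-ball with $\eta=\delta^2/(9NK)\le1$ and at most $(3/\eta)^d$ points. Let $\mathcal N\subseteq\mathcal R$ be its image. Some $r_0\in\mathcal N$ has $D_{\rm H}(\mathbb P_{r_0},\mathbb P_{r^{\rm E}})\le\delta/(3\sqrt N)$. The $N$-fold products of these two laws then have ${\rm TV}\le\delta/3$.

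**Step 2: The cluster.** Cut the demonstrations at independent copies of $L$. Let $\tilde r$ maximize the likelihood of the resulting episodes over $\mathcal N$. If some copy exceeds $T+1$, which has probability at most $N\gamma^{T+1}\le\delta/3$, choose $\tilde r$ arbitrarily. Set
$$\hat{\mathcal C}=\{r\in\mathcal R:D_{\rm H}(\mathbb P_r,\mathbb P_{\tilde r})\le\rho_N/2\}.$$
This is a $\rho_N$-cluster, since it is compact by Step 1.

**Step 3: Coverage.** Suppose first that the episodes are independent draws from $\mathbb P_{r_0}$. Apply Markov's inequality to the square root of the likelihood ratio. A given $r$ has likelihood at least that of $r_0$ with probability at most $\exp(-ND_{\rm H}^2(\mathbb P_r,\mathbb P_{r_0})/2)$. By a union bound, with probability at least $1-\delta/3$,
$$D_{\rm H}^2(\mathbb P_{\tilde r},\mathbb P_{r_0})\le\frac2N\log\frac{3|\mathcal N|}\delta\le\frac{2d}N\log\frac{81NK}{\delta^3}\le\frac{\rho_N^2}6.$$
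For the actual data, Steps 1 and 2 add at most $2\delta/3$ to the failure probability. On the remaining event, $D_{\rm H}(\mathbb P_{\tilde r},\mathbb P_{r^{\rm E}})\le\rho_N/\sqrt6+\rho_N/18\le\rho_N/2$. ∎

## C Proof of Theorem 5.1

### C.1 Upper Bound

For $k=0$, read all multipliers as zero. We claim that for $r,r'\in\mathcal R$,
$$\xi_r\le\xi_{r'}\quad\Longrightarrow\quad\ell(r,\mu_{r'})\le21B\,D_{\rm H}^2(\mathbb P_r,\mathbb P_{r'}).\tag{6}$$
Given (6), consider the closed sets $\{\mu\in\mathcal F:\ell(r,\mu)\le21B\rho^2\}$ for $r\in\mathcal C$. Any finite subfamily contains the common point $\mu_{r'}$, where $r'$ has the largest multiplier in that subfamily. By compactness the whole family has a common point. With (5), this proves part (a).

**Step 1: The slack term vanishes.** If $\xi_{r'}>0$, then $\sigma(\mu_{r'})=0$. Otherwise $\xi_r=0$. In both cases $\ell(r,\mu_{r'})=\bar\beta D_{\rm KL}(\mathbb P_{r'}\|\mathbb P_r)$.

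**Step 2: The cost cancels.** Write $\xi_r=\theta\xi_{r'}$ with $\theta\in[0,1]$. Put $g=r-\Psi\xi_r$ and $g'=r'-\Psi\xi_{r'}$. Then $u:=g-\theta g'=r-\theta r'$ satisfies $\|u\|_\infty\le2R\le(1-\gamma)\beta K$. By (F4), $v:=V_g-\theta V_{g'}$ satisfies $\|v\|_\infty\le B/(1-\gamma)=\beta K$. Since $\log\pi_{r'}\le0$, equation (1) yields
$$\log\frac{\pi_{r'}}{\pi_r}\le\theta\log\pi_{r'}-\log\pi_r=\frac{(E-\gamma P)v-u}\beta\le2K.\tag{7}$$
In a discounted sum the terms in $v$ telescope. So for every state $s$,
$$\mathbb E_{\pi_{r'}}\Big[\sum_{t\ge0}\gamma^t\log\frac{\pi_{r'}}{\pi_r}(a_t|s_t)\,\Big|\,s_0=s\Big]\le\frac{v(s)}\beta+\frac{\|u\|_\infty}{(1-\gamma)\beta}\le2K.\tag{8}$$

**Step 3: Stopping.** We avoid a further horizon factor by a stopping argument in the spirit of Foster et al. (2024). Let $h=D_{\rm H}(\mathbb P_r,\mathbb P_{r'})$ and $Z_t=\sum_{j\le t}\log(\pi_{r'}/\pi_r)(a_j|s_j)$. Let $A$ be the event that $Z_t>1$ for some $t<L$. On $A$, let $Y$ be the episode up to and including the first such step. Off $A$, let $Y$ be the whole episode.

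Let $Q'$ and $Q$ be the laws of $Y$ under $\mathbb P_{r'}$ and $\mathbb P_r$. Then $\log(Q'/Q)$ is the value of $Z$ at the end of $Y$, which is at most $1+2K$ by (7). By (F1) and (F2),
$$D_{\rm KL}(Q'\|Q)\le(3+2K)h^2.$$
The event $A$ is determined by $Y$, and $Q\le Q'/e$ on it. Thus $h^2\ge(1-e^{-1/2})^2Q'(A)$, so $Q'(A)\le7h^2$. Given $Y$ on $A$, the expected log-likelihood ratio of the rest of the episode is at most $2K$, by (8) and the memorylessness of $L$. Since $K\ge\log2$,
$$D_{\rm KL}(\mathbb P_{r'}\|\mathbb P_r)\le(3+2K)h^2+14Kh^2\le21Kh^2.$$
Multiplying by $\bar\beta$ proves (6). ∎

### C.2 Lower Bound

Take a one-shot instance with $x$ uniform on $\{1,\dots,d\}$, $a\in\{\pm1\}$, and $\Phi_i(x,a)=Ra\mathbf 1\{x=i\}$. Let $h^2=d/(8N)\le1/8$, so that $\operatorname{artanh}h\le2h$. For $v\in\{\pm1\}^d$, the weight $w=\bar\beta\operatorname{artanh}(h)v/R$ has $\|w\|_1\le1$. By (4) it gives $p_v(a|x)=(1+hav_x)/2$.

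If $v$ and $v'$ differ in one sign, then $D_{\rm KL}(p_v\|p_{v'})=2h\operatorname{artanh}(h)/d\le4h^2/d$. The data laws thus have ${\rm TV}\le1/2$. Draw $v$ uniformly, and estimate $v_x$ by the learner's more likely action at $x$. Each estimate is wrong with probability at least $1/4$. Hence at least $d/8$ estimates are wrong with probability at least $1/7$. At each wrong $x$, the KL divergence from $p_v(\cdot|x)$ is at least $h^2/2$ by (F1). By (4), the loss is then at least $\bar\beta h^2/16=\bar\beta d/(128N)$. ∎

## D Proof of Theorem 5.2

### D.1 Consequences of a Margin

The next two lemmas hold for any $k$ under Assumption 3.2.

**Lemma D.1.** *For $r\in\mathcal R$ and $\mu\in\mathcal F$, we have $\|\xi_r\|_1\le B/\zeta$, $\pi_r\ge e^{-3K/\zeta}$, and*
$$\ell(r,\mu)\le\frac{24\beta K}\zeta D_{\rm H}^2(\mu,\mu_r)+\xi_r^\top\sigma(\mu).\tag{9}$$

*Proof.* By (2), $\zeta\|\xi_r\|_1\le\ell(r,\mu^\circ)\le B$. So $g=r-\Psi\xi_r$ has $\|g\|_\infty\le R+B/\zeta$. By (1) and (F4),
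$$-\beta\log\pi_r\le\frac{2\|g\|_\infty+\beta\log m}{1-\gamma}\le\frac{3\beta K}\zeta.$$
Let $\mu'(s,a)=\pi_r(a|s)\sum_{a'}\mu(s,a')$. The first term of (2) equals $\beta D_{\rm KL}(\mu\|\mu')$, and $\mu\le e^{3K/\zeta}\mu'$. Moreover, $D_{\rm H}(\mu',\mu_r)$ is the distance between the state marginals of $\mu$ and $\mu_r$, so $D_{\rm H}(\mu,\mu')\le2D_{\rm H}(\mu,\mu_r)$. Now apply (F2) and $4(2+3K/\zeta)\le24K/\zeta$. ∎

**Lemma D.2.** *Let $\Gamma=e^{11K/\zeta}$. For each $r\in\mathcal R$ there is $\nu\in\mathcal M$ with $\sigma(\nu)\ge\frac\zeta2\mathbf 1$ and $\nu\le\Gamma\mu_r$.*

*Proof.* Let $\pi^\circ$ generate $\mu^\circ$, with episode law $\mathbb P^\circ$. Put $z=8K/\zeta$ and $Z_t=\sum_{j\le t}\log(\pi^\circ/\pi_r)(a_j|s_j)$. Follow $\pi^\circ$ up to and including the first step with $Z_t>z$, and follow $\pi_r$ afterwards. Let $\nu$ be the occupancy measure of this policy.

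By Lemma D.1, each increment of $Z$ is at most $3K/\zeta$. The new episode law is therefore at most $e^{z+3K/\zeta}\mathbb P_r=\Gamma\mathbb P_r$. Passing to the last pair gives $\nu\le\Gamma\mu_r$.

Let $A$ be the event that $Z_t>z$ for some $t<L$. Summing over prefixes ending at the first crossing gives $\mathbb P_r(A)\le e^{-z}$. By (2), $D_{\rm KL}(\mathbb P^\circ\|\mathbb P_r)\le K$. So (F3) yields $\mathbb P^\circ(A)\le(K+\log2)/z\le\zeta/4$. The new episode law agrees with $\mathbb P^\circ$ off $A$. Thus $\|\nu-\mu^\circ\|_1\le\zeta/2$, which gives the slack bound. ∎

### D.2 Upper Bound

Put $\lambda=K/\zeta\ge\log2$. Then $2\le e^\lambda$ and $1/\zeta\le1/((1-\gamma)\zeta)\le2\lambda\le e^\lambda$. If $\rho>\zeta/(8\Gamma)$, then
$$\omega(\mathcal C)\le B\le64\Gamma^2\zeta^{-2}B\rho^2\le e^{30\lambda}B\rho^2.$$
So assume $\rho\le\zeta/(8\Gamma)$. We will find $\mu\in\mathcal F$ such that, for all $r\in\mathcal C$,
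$$\xi_r^\top\sigma(\mu)=0,\qquad D_{\rm H}(\mu,\mu_r)\le9\sqrt\Gamma\rho/\zeta.\tag{10}$$
Then (9) gives $\omega(\mathcal C)\le1944\,\Gamma B\rho^2/((1-\gamma)\zeta^3)\le e^{25\lambda}B\rho^2$, as required.

**Step 1: One relevant constraint.** Suppose one constraint is inactive at $\mu_r$ for all $r\in\mathcal C$, so that its multiplier vanishes on $\mathcal C$. Choose $r'\in\mathcal C$ at which the other constraint is active, or any $r'\in\mathcal C$ if there is none. Then $\mu=\mu_{r'}$ satisfies (10).

**Step 2: Aligning the slacks.** Otherwise there are $r_1,r_2\in\mathcal C$ with $\sigma_1(\mu_{r_1})=\sigma_2(\mu_{r_2})=0$. Let $\nu^1,\nu^2$ be given by Lemma D.2 for these rewards. For $t\in[0,1]$ set
$$\bar\mu_t=t\mu_{r_1}+(1-t)\mu_{r_2},\qquad\bar\nu_t=t\nu^1+(1-t)\nu^2,\qquad\alpha_i(t)=\frac{\sigma_i(\bar\mu_t)}{\sigma_i(\bar\nu_t)}.$$
The functions $\alpha_i$ are continuous and nonnegative, and $\alpha_1(1)=\alpha_2(0)=0$. Hence $\alpha_1(t)=\alpha_2(t)=:\alpha$ for some $t$. Since $\sigma_i(\bar\mu_t)\le\|\mu_{r_1}-\mu_{r_2}\|_1\le2\rho$, we have $\alpha\le4\rho/\zeta\le1/(2\Gamma)$.

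**Step 3: Extrapolating.** Define
$$\mu=\frac{\bar\mu_t-\alpha\bar\nu_t}{1-\alpha}.$$
This affine combination satisfies the flow equations. It is nonnegative because $\bar\nu_t\le\Gamma\bar\mu_t$. By the choice of $\alpha$, it has $\sigma(\mu)=0$. Furthermore,
$$D_{\rm H}^2(\mu,\bar\mu_t)\le\chi^2(\mu\|\bar\mu_t)=\frac{\alpha^2}{(1-\alpha)^2}\chi^2(\bar\nu_t\|\bar\mu_t)\le4\alpha^2\Gamma\le\frac{64\Gamma\rho^2}{\zeta^2}.$$
By convexity, $D_{\rm H}(\bar\mu_t,\mu_r)\le\rho$ for all $r\in\mathcal C$. This proves (10). ∎

### D.3 Lower Bound

Let $h=1/(8\sqrt N)$, $\kappa=e^{-R/\bar\beta}$, and $u=(1-h)/(2+\kappa)\in[1/4,1/2]$. Take a one-shot instance with one initial state, actions $0,1,2$, and features
$$\Phi_1=R(-1,1,0),\qquad\Phi_2=R(-1,0,1).$$
The constraints are $p(1)\le u+h$ and $p(2)\le u+h$. Playing action $0$ shows that the margin is at least $u+h\ge1/3$.

By (4), the rewards $\Phi_1$ and $\Phi_2$ have optimal laws
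$$p_1=(\kappa u,\ u+h,\ u),\qquad p_2=(\kappa u,\ u,\ u+h).$$
The multiplier for $\Phi_j$ is supported on constraint $j$, where it equals $R-\bar\beta\log(1+h/u)\ge R-4\bar\beta h\ge R/2$.

Every feasible $p$ has $\sigma_1+\sigma_2=h-\kappa u+p(0)$. If this sum is at least $h/2$, then some $\sigma_j\ge h/4$, and the loss under $\Phi_j$ is at least $Rh/8$. Otherwise $p(0)<\kappa u-h/2$, and for both $j$,
$$D_{\rm KL}(p\|p_j)\ge\big(\sqrt{\kappa u}-\sqrt{p(0)}\big)^2\ge\frac{(h/2)^2}{4\kappa u}\ge\frac{h^2}{8\kappa}.$$
Thus $\max_j\ell(\Phi_j,\mu)\ge\frac18\min\{Rh,\bar\beta h^2/\kappa\}$ on $\mathcal F$. Also $D_{\rm KL}(p_1\|p_2)=h\log(1+h/u)\le4h^2$, so the data laws have ${\rm TV}\le\sqrt{2Nh^2}<1/5$. Apply (F5). ∎

**Remark D.3.** Delete action $0$ and set $\kappa=0$. Then $\sigma_1+\sigma_2=h$ always holds, and the margin is $h/2$. The same proof forces loss $R/(64\sqrt N)$ for every $N$. So Theorem 5.1(a) has no margin-free analogue for $k=2$.

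## E Proof of Theorem 5.3

### E.1 Upper Bound

Let $\tilde\mu$ be the empirical law of the last pairs of the episodes in Appendix B.3, and let $t=\sqrt{2\log(2k/\delta)/N}$. Choose any $\check r\in\hat{\mathcal C}$ with $\|\Psi^\top(\mu_{\check r}-\tilde\mu)\|_\infty\le t$. If this is impossible, or if an episode exceeds its demonstration, choose $\check r$ arbitrarily.

By Appendix B.3 and Hoeffding's inequality, $r^{\rm E}$ is itself an admissible choice with probability at least $1-2\delta$. On that event,
$$\xi_{r^{\rm E}}^\top\sigma(\mu_{\check r})=\xi_{r^{\rm E}}^\top\Psi^\top(\mu_{r^{\rm E}}-\mu_{\check r})\le2tB/\zeta,$$
and (9) gives the claim. ∎

### E.2 Lower Bound

**Step 1: The instance.** Let $q\ge2$ be the largest integer with $q\le d$ and $q(q+1)/2\le k$. Either $q=d$ or $k<(q+1)(q+2)/2\le q^3$. So $q^3\ge\min\{d,k\}$. Put $h=5\varepsilon/R\le\frac1{24}\min\{1,R/\bar\beta\}$.

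Take a one-shot instance with $x$ uniform on $\{\pm1\}^q$ and $a\in\{-1,0,1\}$. Let $\Phi_i(x,a)=R\,\mathbf 1\{a=x_i\}$, and write $y_i=\Pr_p(a=x_i)$. Impose the $q(q+1)/2$ constraints
$$y_i\le\frac13+2h\quad(1\le i\le q),\qquad\frac{y_i+y_j}2\le\frac13+\frac{5h}4\quad(1\le i<j\le q).$$
Pad with zero features, and with zero costs having threshold one. Action $0$ gives margin $1/3$.

**Step 2: The experts.** Let $p_j$ play $x_j$ with probability $1/3+2h$ and each other action with probability $1/3-h$. It has $y_j=1/3+2h$ and $y_i=1/3+h/2$ for $i\ne j$, so it is feasible. Let
$$\theta=\log\frac{1/3+2h}{1/3-h}\le12h.$$
By (4), $p_j$ is optimal for $\Phi_j$. Its multiplier is $R-\bar\beta\theta\ge R/2$ on the $j$th individual constraint and zero elsewhere. For $j\ne1$, $D_{\rm KL}(p_j\|p_1)=3h\theta/2\le18h^2$.

**Step 3: Success identifies the expert.** Let $A_j$ be the event that the output violates no constraint by more than $\varepsilon/R=h/5$ and has loss at most $\varepsilon$ under $\Phi_j$. Inequality (4) holds on all of $\mathcal M$, so on $A_j$,
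$$y_j\ge\frac13+2h-\frac{2\varepsilon}R=\frac13+\frac{8h}5.$$
Since $8/5>5/4+1/5$, the joint constraints make the events $A_j$ disjoint.

**Step 4: Testing.** Suppose each $A_j$ has probability at least $1-\delta$ under expert $j$. Then some $A_j$ with $j\ne1$ has probability at most $\delta/(q-1)$ under expert $1$. By (F3) and $\delta\le1/4$,
$$18Nh^2\ge\frac34\log\frac{q-1}\delta-\log2\ge\frac14\log\frac{q-1}\delta\ge\frac16\log\frac q\delta\ge\frac1{18}\log\frac{\min\{d,k\}}\delta.$$
Substituting $h=5\varepsilon/R$ completes the proof. ∎

## F Proof of Theorem 5.5

### F.1 Parts (a) and (b)

Let $b$ have margin $\zeta$. Since $\omega\le B$, it suffices to treat small $\rho$. By Lemma D.1 and reachability, all $\mu_r$ are bounded below by a constant $c_0>0$ that depends on $b$ only through $\zeta$.

Fix $r'\in\mathcal C$. Let $I_0$ be the set of constraints active at $\mu_r$ for some $r\in\mathcal C$. Then $\sigma_i(\mu_{r'})\le2\rho$ for $i\in I_0$. It suffices to find $\mu\in\mathcal F$ with
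$$\sigma_i(\mu)=0\ \ (i\in I_0),\qquad\|\mu-\mu_{r'}\|_1\le c_1\rho.\tag{11}$$
Indeed, for every $r\in\mathcal C$ the slack term in (9) then vanishes, and $D_{\rm H}(\mu,\mu_r)\le(1+c_1/\sqrt{c_0})\rho$.

**Part (a).** Suppose the face $\{\mu\in\mathcal F:\sigma_i(\mu)=0\text{ for }i\in I\}$ is empty. Then $\max_{i\in I}\sigma_i$ has a positive minimum on $\mathcal F$, so $I$ cannot equal $I_0$ for small $\rho$. Hence the face for $I_0$ is nonempty. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. As there are finitely many faces, (11) follows.

**Part (b).** If a two-element circuit has opposite signs, one of its constraints implies the other on $\mathcal M$. Deleting the implied constraint changes neither $\mathcal F$, the losses, nor the laws $\mathbb P_r$, and it preserves the margin. We may thus assume that every circuit has $\alpha>0$.

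For a circuit $I$, the sum $\sum_{i\in I}\alpha_i\sigma_i$ is constant on $\mathcal M$. Evaluating it at $\mu^\circ$ shows that it is at least $\zeta\sum_i\alpha_i$. Consequently $I_1=\{i:\sigma_i(\mu_{r'})<\zeta\}$ contains no circuit. The map $v\mapsto(\Psi_i^\top v)_{i\in I_1}$ on $\mathcal U^\perp$ is therefore onto.

For $2\rho<\zeta$ we have $I_0\subseteq I_1$. Choose $v\in\mathcal U^\perp$ with $\Psi_i^\top v=\sigma_i(\mu_{r'})$ on $I_0$, with $\Psi_i^\top v=0$ on $I_1\setminus I_0$, and with $\|v\|_1\le c_1\rho$. Since there are finitely many index sets, $c_1$ can be taken independent of $b$. If $c_1\rho\le\min\{c_0,\zeta\}$, then $\mu=\mu_{r'}+v$ is feasible and satisfies (11). ∎

### F.2 Part (c)

**Step 1: Thresholds.** Let $I$ be a mixed circuit. As $|I|\ge3$, we may assume $\alpha_1,\alpha_2>0$ after relabeling and a change of sign. The map $v\mapsto\Psi_I^\top v$ on $\mathcal U^\perp$ has range $\alpha^\perp$. Let $\mu^1>0$ be the occupancy measure of the uniform policy. For small $h>0$, set
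$$b_I=\Psi_I^\top\mu^1+(h/\alpha_1)e_1,\qquad b_i=2\quad(i\notin I),$$
where $e_j$ is the $j$th unit vector. Since $\alpha$ has both signs, $\alpha^\perp$ contains a strictly negative vector. A short step from $\mu^1$ along one of its preimages gives a margin $\zeta>0$ independent of $h$.

**Step 2: Experts.** Choose $v\in\mathcal U^\perp$ with $\Psi_I^\top v=e_1/\alpha_1-e_2/\alpha_2$, and put $\mu^2=\mu^1+hv$. For small $h$, both $\mu^j$ are positive and feasible, with $\sigma_I(\mu^j)=(h/\alpha_j)e_j$. Define
$$r_j=\beta\log\big(m\pi^{\mu^j}\big)+\tau\sum_{i\in I\setminus\{j\}}\Psi_i,\qquad j=1,2.$$
Since $\operatorname{rank}\Phi=nm$, the class $\mathcal R$ contains a neighborhood of zero. So $r_j\in\mathcal R$ for a small fixed $\tau>0$ and all small $h$. By (1), $\pi^{\mu^j}$ is soft-optimal for $\beta\log(m\pi^{\mu^j})$. Hence $\mu_{r_j}=\mu^j$, with multiplier $\tau$ on $I\setminus\{j\}$ and zero elsewhere.

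**Step 3: Testing.** Every $\mu\in\mathcal F$ has $\alpha^\top\sigma_I(\mu)=h$. By (2),
$$\ell(r_1,\mu)+\ell(r_2,\mu)\ge\tau\sum_{i\in I}\sigma_i(\mu)\ge\frac{\tau h}{\|\alpha\|_\infty}.$$
The policy $\pi^{\mu^2}$ is within $O(h)$ of the uniform policy $\pi^{\mu^1}$. The KL divergence between the data laws is thus $O(N(T+1)h^2)$. Take $h=c_2/\sqrt{N(T+1)}$ with $c_2$ small enough, and apply (F5). ∎
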